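\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}
\title{Entangled numerical range is convex up to a universal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entangled numerical range $W_E(A)$ of an operator $A$ on
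$\C^{N_1}\otimes\C^{N_2}$ is the set of its expectation values among complex
maximally entangled states. It is the support of the entangled numerical
shadow, and beyond two qubits it need not be convex. We prove that, for every
$A$ and all dimensions, $W_E(A)$ contains its own convex hull scaled by the
factor $1/1200$ about the point $\Tr A/(N_1N_2)$. If the larger dimension is
sufficiently high, the factor $1/22$ is admissible, while no factor above
$1/2$ works in all dimensions. The same inclusions hold for the $C$--numerical
range of arbitrary complex matrices and for every planar linear image of a
joint unitary orbit. For $N_1=N_2=n$ we deduce that $W_E(A)$ agrees with its
semidefinite relaxation up to a factor of order $\ln n$, and that this order
is optimal.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $A$ be a complex matrix of order $N=N_1N_2$, acting on
$\C^{N_1}\otimes\C^{N_2}$. We assume that $N_1\le N_2$ and write $n=N_2\ge2$.
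The maximally entangled states of this system are the vectors
\begin{equation}\label{psi}
\ket{\psi_U}=\frac1{\sqrt{N_1}}\sum_{j=1}^{N_1}\ket j\otimes U\ket j,
\qquad U\in U(n),
\end{equation}
and the {\sl entangled numerical range} of $A$ is the compact set
\[
W_E(A)=\{\bra{\psi_U}A\ket{\psi_U}:U\in U(n)\}\subset\C .
\]
It is an instance of the restricted numerical range \cite{rrange}. The Haar
measure on $U(n)$ induces a probability distribution with support $W_E(A)$,
called the {\sl entangled shadow} \cite{rshadow}. Its mean is $z_A=\Tr A/N$.

By the Toeplitz--Hausdorff theorem, the expectation values among all pure
states fill a convex set. For two qubits, Dunkl, Gawron, Pawela, Pucha{\l}a and
{\.Z}yczkowski \cite{real} identified the entangled shadow with the real shadow
of another matrix of order four. In view of a theorem of Brickman
\cite{Brickman}, $W_E(A)$ is then convex as well. The authors of \cite{real}
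note that the supports of entangled shadows are in general not convex, and they
propose these planar projections as a tool for exploring the set of maximally
entangled states. This raises the question of how much of the
Toeplitz--Hausdorff theorem survives in higher dimensions.

The question contains a classical one. For $N_1=N_2$ and a product operator,
$W_E$ reduces to a {\sl $C$--numerical range},
$W_C(B)=\{\Tr CUBU^\dagger:U\in U(n)\}$. This set is convex for Hermitian $C$
but not in general \cite{Westwick}. Cheung and Tsing \cite{CT} proved that it
is always star-shaped. Lau, Ng and Tsing \cite{LNT} obtained star-shapedness
for planar linear images of joint unitary orbits of commuting Hermitian
matrices. Recently Luan and Tam \cite{LT} established it for every
representation of a compact connected semisimple group with a single Casimir
eigenvalue. Their theorem shows that $W_E(A)$ is star-shaped about $z_A$.

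A star-shaped set may still consist of arbitrarily thin spikes. The aim of this
work is to show that this never happens for $W_E(A)$, however large the
dimension. We prove that
\begin{equation}\label{goal}
z_A+\tfrac1{1200}\bigl(\conv W_E(A)-z_A\bigr)\subset W_E(A)
\end{equation}
for every $A$. In physical terms, take any mixture of maximally entangled
states and dilute it with a fixed proportion of white noise. Then the
expectation values of any two given observables are reproduced exactly by a
single maximally entangled state. To our knowledge, no such
dimension-independent inclusion was known even for the $C$--numerical range. A
result in a similar spirit, for positive definite quadratic maps on
$\mathbb R^n$ and the relative entropy distance, is due to Barvinok
\cite{Barvinok}.

In Sec.~\ref{sec:orbits} we restate the problem in terms of unitary orbits. In
Sec.~\ref{sec:forms} we estimate the positive eigenvalue of a quadratic form
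which is nonpositive on all projectors. This estimate leads in
Sec.~\ref{sec:noise} to a maximum principle: the range is stable under
moderately anisotropic noise. The main result, Theorem~\ref{th:main}, is proved
in Sec.~\ref{sec:main}, together with an upper bound for the best factor and
two applications.

\section{Entangled range and unitary orbits}\label{sec:orbits}

Let $\V$ be the real space of traceless Hermitian matrices of order $n$, with
the inner product $\Tr XY$. Put $\Pi X=X-(\Tr X)I/n$, and let $\|\cdot\|$
denote the operator norm.

\begin{definition}
For a complex matrix $T$ of order $n$ define $\Phi_T\in\mathrm{End}(\V)$ by
$\Phi_T(X)=\Pi(TXT^\dagger)$. For a real-linear map
$L:\mathrm{End}(\V)\to\C$ let
\[
W(L)=\{L(\Phi_U):U\in U(n)\},\qquad
K(L)=\conv\{L(\Phi_T):\|T\|\le1\}.
\]
\end{definition}

Clearly $\conv W(L)\subset K(L)$, and $\Phi_{UT}=\Phi_U\Phi_T$ for unitary $U$.
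We extend operators on $\V$ complex-linearly to all traceless matrices. Writing
$A=\sum_{j,k}\ket j\bra k\otimes A_{jk}$, we obtain from \eqref{psi}
\begin{equation}\label{LA}
\bra{\psi_U}A\ket{\psi_U}=z_A+L_A(\Phi_U),\qquad
L_A(\Phi)=\frac1{N_1}\sum_{j,k}\Tr\bigl[A_{jk}\,\Phi(\Pi\ket k\bra j)\bigr].
\end{equation}
Thus $W_E(A)=z_A+W(L_A)$. In the same way, the image of a joint orbit
$\{(UB_1U^\dagger,\dots,UB_mU^\dagger)\}$ under a real-linear map into $\C$ is
a set $W(L)$ translated by the Haar mean. For $W_C(B)$ this mean is
$\Tr C\,\Tr B/n$.

We need the following special case of \cite[Theorem 5.1]{LT}. A short proof is
included in \ref{sec:proofs}.

\begin{proposition}\label{star}
If $z\in W(L)$ and $0\le t\le1$, then $tz\in W(L)$.
\end{proposition}

\begin{corollary}\label{ellipse}
If $z+z_1\cos\theta+z_2\sin\theta\in W(L)$ for all real $\theta$, then
$z\in W(L)$.
\end{corollary}

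\begin{proof}
We may assume $z\ne0$. If $z_1,z_2$ are linearly dependent over $\mathbb R$,
the curve passes through $z$. Otherwise it is an ellipse surrounding $z$, so it
contains a point $tz$ with $t>1$.
\end{proof}

Exact convexity fails in every nontrivial system other than two qubits.

\begin{proposition}
If $N_1\ge2$ and $n\ge3$, then $W_E(A)$ is not convex for some $A$.
\end{proposition}

\begin{proof}
Let $V$ be the cyclic shift, $V\ket j=\ket{j+1}$. The states $\psi_I$ and
$\psi_V$ are orthogonal. For
$A=\ket{\psi_I}\bra{\psi_I}+\ii\ket{\psi_V}\bra{\psi_V}$ the range contains $1$
and $\ii$. The value $(1+\ii)/2$ would require $\psi_U=a\psi_I+b\psi_V$ with
$|a|^2=|b|^2=1/2$. The first two columns of $U$ would then be $a\ket1+b\ket2$
and $a\ket2+b\ket3$, which are not orthogonal.
\end{proof}

\begin{remark}
An inclusion such as \eqref{goal} is false in the generality of \cite{LT}. Let
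$P_\ell$ be the Legendre polynomial. The function
$P_\ell(x_1)+\ii P_\ell(x_2)$ on the sphere $S^2$ belongs to an irreducible
representation of $SO(3)$. As $\ell\to\infty$, its range contains points
tending to $1$ and to $\ii$. Yet it collapses onto the two coordinate axes,
because $P_\ell\to0$ uniformly on $[-2^{-1/2},2^{-1/2}]$.
\end{remark}

\section{Quadratic forms nonpositive on projectors}\label{sec:forms}

Set $\kappa_n=\max\{2,(n+1)/3\}$, and let $\E$ denote expectation. The next
lemma says that matrices with two eigenvalues can single out any direction of
$\V$.

\begin{lemma}\label{random}
Let $B$ be a unit vector in $\V$. There is a bounded random Hermitian matrix
$S$, with at most two distinct eigenvalues, such that $\E[(\Tr BS)^2]>0$ and
\[
\E[(\Tr BS)^2]\ge\kappa_n\,\E[(\Tr MS)^2]
\]
for every unit vector $M\in\V$ orthogonal to $B$.
\end{lemma}

\begin{proof}
Choose a basis in which $B=\diag(b_1,\dots,b_n)$ with $b_1\ge\dots\ge b_n$, and
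put $m_j=M_{jj}$. Then
\begin{equation}\label{orth}
\sum_jb_j=\sum_jm_j=\sum_jm_jb_j=0,\qquad\sum_jb_j^2=1 .
\end{equation}
All phases $\phi$ below are uniform and independent of the other choices.

For $n=2$ take $S=B$.

For $n=3$ let $p=b_1-b_2$, $q=b_2-b_3$ and
\[
x=(\sqrt{p+q},\,\ee^{\ii\phi}\sqrt q,\,0),\qquad
y=(0,\,\sqrt p,\,\ee^{\ii\phi}\sqrt{p+q}).
\]
Take $S=\ket x\bra x$ with probability $p/(p+q)$ and $S=\ket y\bra y$
otherwise. The diagonal of $S$ is $B-b_3I$ or $b_1I-B$. Hence
$(\Tr BS)^2=1$, while
\[
\E[(\Tr MS)^2]=2pq\,(|M_{12}|^2+|M_{23}|^2)\le pq\le\tfrac14(b_1-b_3)^2\le\tfrac12 .
\]

Now let $n\ge4$. Put $\epsilon=0$ for even $n$ and $\epsilon=1$ for odd $n$,
and let $\nu=n-1+\epsilon$. If $n$ is odd, adjoin an auxiliary index $0$ to
$\{1,\dots,n\}$. Choose a uniformly random perfect matching of the resulting
$\nu+1$ indices. A given pair occurs with probability $1/\nu$, and two given
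disjoint pairs occur with probability $1/(\nu(\nu-2))$. On each matched pair
$1\le j<k$ let $S$ act as
\[
\begin{pmatrix}s&\ee^{\ii\phi}\sqrt{1-s^2}\\
\ee^{-\ii\phi}\sqrt{1-s^2}&-s\end{pmatrix},
\qquad s=\frac{b_j-b_k}{\sqrt2}\in[-1,1].
\]
On the index matched with $0$, if there is one, let $S$ act as an independent
uniform sign. Then $S^2=I$. Since $\sum_{j<k}(b_j-b_k)^2=n$, the blocks of
order two contribute to $\Tr BS$ a variable with mean $n/(\sqrt2\,\nu)$.
Therefore
\begin{equation}\label{signal}
\E[(\Tr BS)^2]\ge\frac{n^2}{2\nu^2}+\frac\epsilon n .
\end{equation}

The variable $\Tr MS$ is a sum of three terms whose pairwise products have mean
zero. Write $|m|^2=\sum_jm_j^2$. The off-diagonal entries give a term with
second moment at most $(1-|m|^2)/\nu$. The random sign gives a term with second
moment $\epsilon|m|^2/n$. By \eqref{orth}, the remaining diagonal entries give
$-Z/\sqrt2$, where $Z$ is the sum over the matched pairs $e$ of the weights
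\[
a_{\{j,k\}}=m_jb_k+m_kb_j\quad(1\le j<k),\qquad a_{\{0,j\}}=m_jb_j .
\]
Again by \eqref{orth}, we have $\sum_ea_e=0$ and
$\sum_ea_e^2\le\frac12\sum_{j,k=1}^n(m_jb_k+m_kb_j)^2=|m|^2$, where $e$ now
runs over all pairs. Hence
\[
\sum_{e\cap e'=\emptyset}a_ea_{e'}
=\Bigl(\sum_ea_e\Bigr)^2-\sum_j\Bigl(\sum_{e\ni j}a_e\Bigr)^2+\sum_ea_e^2\le|m|^2 ,
\]
and so $\E[Z^2]\le\bigl(\frac1\nu+\frac1{\nu(\nu-2)}\bigr)|m|^2$. Altogether,
\begin{equation}\label{noise}
\E[(\Tr MS)^2]\le\max\Bigl\{\frac1\nu,\ \frac{\nu-1}{2\nu(\nu-2)}+\frac\epsilon n\Bigr\}.
\end{equation}
The ratio of the right-hand sides of \eqref{signal} and \eqref{noise} equals
$n^2/(2n-2)$ for even $n\ge4$ and $(n^2-4)/(3n-5)$ for odd $n\ge5$. In both
cases it is at least $\kappa_n$.
\end{proof}

\begin{definition}
Hermitian matrices $Y_1,\dots,Y_r$ of order $n$ form a {\sl balanced family} if
there is $\sigma>0$ such that
\[
\sigma\Tr X^2\le\sum_{l=1}^r(\Tr XY_l)^2\le\kappa_n\sigma\Tr X^2
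\qquad\text{for all }X\in\V .
\]
\end{definition}

\begin{corollary}\label{trace}
Let $Q$ be a real quadratic form on Hermitian matrices with $Q(Y)=Q(\Pi Y)$.
Suppose that $Q$ has at most one positive eigenvalue, counted with
multiplicity, and that $Q(P)\le0$ for every orthogonal projector $P$. Then
$\sum_lQ(Y_l)\le0$ for every balanced family.
\end{corollary}

\begin{proof}
Write $Q(Y)=\sum_iq_i(\Tr B_iY)^2$, where $(B_i)$ is an orthonormal basis of
$\V$ and $q_i\le0$ for $i\ge2$. We may assume $q_1>0$. Apply
Lemma~\ref{random} to $B=B_1$. The matrix $S$ has the form $aI+bP$, so
$Q(S)\le0$. Taking the expectation gives $\kappa_nq_1\le\sum_{i\ge2}|q_i|$.
Consequently
$\sum_lQ(Y_l)\le\kappa_n\sigma q_1-\sigma\sum_{i\ge2}|q_i|\le0$.
\end{proof}

\section{Stability under anisotropic noise}\label{sec:noise}

Hermitian matrices $Y_l$ define a Lindblad generator on $\V$,
\begin{equation}\label{gen}
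\G(X)=-\frac12\sum_l\,[Y_l,[Y_l,X]].
\end{equation}
Proposition~\ref{star} says that $W(L)$ is stable under isotropic noise, for
which $\ee^{\G}$ is a multiple of the identity. We now extend this property to
all balanced families.

\begin{theorem}\label{th:noise}
If the family $(Y_l)$ is balanced, then $L(\Phi_V\ee^{\G})\in W(L)$ for every
real-linear $L$ and every $V\in U(n)$.
\end{theorem}

The proof follows a maximum along a flow, as in the parabolic maximum principle
\cite{Hamilton}. It also uses the ellipses traced by the subgroups
$\ee^{\ii sP}$, a standard tool for generalized numerical ranges -- see e.g.
\cite{CT,LNT}.

\begin{proof}
After multiplying $L$ by a phase we may assume that $z=L(\Phi_V\ee^{\G})$ is
real and nonnegative. For $0\le t\le1$ and a fixed $\Lambda>0$ put
\[
u_t(U)+\ii v_t(U)=L(\Phi_U\ee^{t\G}),\qquad
F(t)=\max_{U\in U(n)}\bigl[u_t(U)-\Lambda v_t(U)^2\bigr],
\]
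where $u_t,v_t$ are real. The function $F$ is Lipschitz and $F(1)\ge z$. We
claim that it is nonincreasing.

Fix $t\in(0,1)$ at which $F$ is differentiable, and let $U$ be a maximizer. Set
$\mu=2\Lambda v_t(U)$ and $h=u_t-\mu v_t$. The maximality of $U$ can be
rewritten as
\begin{equation}\label{touch}
h(U')-h(U)\le\Lambda\bigl(v_t(U')-v_t(U)\bigr)^2
\qquad\text{for all }U'\in U(n).
\end{equation}
For Hermitian $Y$ define
\[
Q(Y)=\frac{d^2}{ds^2}h(U\ee^{\ii sY})\Big|_{s=0},\qquad
\xi(Y)=\frac{d}{ds}v_t(U\ee^{\ii sY})\Big|_{s=0}.
\]
Both depend only on $\Pi Y$. By \eqref{touch}, $U$ is a critical point of $h$
and $Q\le2\Lambda\xi^2$. In particular, $Q$ has at most one positive
eigenvalue.

Let $P$ be a projector. Then $\Phi_{\ee^{\ii sP}}$ is an affine function of
$\cos s$ and $\sin s$. Hence, for some real $b$,
\begin{align*}
h(U\ee^{\ii sP})-h(U)&=Q(P)(1-\cos s),\\
v_t(U\ee^{\ii sP})-v_t(U)&=\xi(P)\sin s+b\,(1-\cos s).
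\end{align*}
Suppose that $Q(P)>0$. Then $\xi(P)\ne0$, and the second expression vanishes at
the point $s\in(0,2\pi)$ with $\cot(s/2)=-b/\xi(P)$. The first expression is
positive there, which contradicts \eqref{touch}. Thus $Q(P)\le0$ for all $P$,
and Corollary~\ref{trace} applies.

The function $t'\mapsto u_{t'}(U)-\Lambda v_{t'}(U)^2$ touches $F$ from below
at $t$. Moreover,
$\G=\frac12\sum_l\frac{d^2}{ds^2}\Phi_{\ee^{\ii sY_l}}\big|_{s=0}$. It follows
that
\[
F'(t)=\partial_tu_t(U)-\mu\,\partial_tv_t(U)=\frac12\sum_lQ(Y_l)\le0 ,
\]
which proves the claim.

We conclude that $F(0)\ge z$. So for each $\Lambda$ there is a unitary
$U_\Lambda$ with $u_0(U_\Lambda)-\Lambda v_0(U_\Lambda)^2\ge z$. Any limit
point $U_\infty$ of these matrices as $\Lambda\to\infty$ satisfies
$v_0(U_\infty)=0$ and $u_0(U_\infty)\ge z$. By Proposition~\ref{star},
$z\in W(L)$.
\end{proof}

Anisotropic noise is useful because it reproduces exactly, up to a scalar, the
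action of a matrix which is not unitary. For $0<\delta<1$ set
$d_\pm=(1\pm\delta)^2$ and
\begin{equation}\label{consts}
\alpha_\delta=\frac{d_+}{d_-}-1-\ln d_-,\qquad
\beta_\delta=1-\frac{d_-}{d_+}+\ln d_+,\qquad
\tau_n(\delta)=\frac{\alpha_\delta+\kappa_n\beta_\delta}{\kappa_n-1}.
\end{equation}

\begin{proposition}\label{near}
If all singular values of $T$ lie in $[1-\delta,1+\delta]$, then
$\ee^{-\tau_n(\delta)}L(\Phi_T)\in W(L)$.
\end{proposition}

\begin{proof}
Write $\tau=\tau_n(\delta)$ and $T=VD^{1/2}$, where $V$ is unitary and
$D=T^\dagger T$. Choose a basis in which $D=\diag(d_1,\dots,d_n)$, so that
$d_-\le d_j\le d_+$. By Theorem~\ref{th:noise} it suffices to find a balanced
family with
\begin{equation}\label{target}
\ee^{\G}=\ee^{-\tau}\Phi_{D^{1/2}} .
\end{equation}
For $s\ge0$ let $r_j=r_j(s)=(d_j+s)^{-1}$, and define the symmetric matrix
\begin{equation}\label{rates}
w_{jk}=\frac\tau n+\int_0^\infty\Bigl(\frac{r_jr_k}{\sum_ir_i}-\frac1{n(1+s)}\Bigr)ds .
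\end{equation}
We have $s+d_-\le n/\sum_ir_i\le s+d_+$, and for $a,b>0$
\[
\int_0^\infty\Bigl(\frac{s+a}{(s+b)^2}-\frac1{1+s}\Bigr)ds=\frac ab-1-\ln b .
\]
Together with \eqref{consts} this gives
\begin{equation}\label{wbounds}
0<\tau-\beta_\delta\le nw_{jk}\le\tau+\alpha_\delta=\kappa_n(\tau-\beta_\delta).
\end{equation}
Summing \eqref{rates} over $k$ yields $g_j:=\sum_kw_{jk}=\tau-\ln d_j$.

With $E_{jk}=\ket j\bra k$, let the family $(Y_l)$ consist of the matrices
\[
\sqrt{w_{jj}}\,E_{jj},\qquad
\sqrt{w_{jk}/2}\,(E_{jk}+E_{kj}),\qquad
\ii\sqrt{w_{jk}/2}\,(E_{jk}-E_{kj})\qquad(j<k).
\]
Then $\sum_l(\Tr XY_l)^2=\sum_{j,k}w_{jk}|X_{jk}|^2$, so the family is balanced
by \eqref{wbounds}. Expanding \eqref{gen} we find
\[
\G(X)_{jk}=-\tfrac12(g_j+g_k)X_{jk}\quad(j\ne k),\qquad
\G(X)_{jj}=\sum_kw_{jk}X_{kk}-g_jX_{jj}.
\]
Thus $\ee^{\G}$ multiplies the off-diagonal entry $X_{jk}$ by
$\ee^{-\tau}\sqrt{d_jd_k}$, in agreement with \eqref{target}.

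It remains to consider diagonal matrices in $\V$, which we identify with
vectors $x\in\mathbb R^n$ of zero sum. On this space $\Phi_{D^{1/2}}$ is the
positive definite operator $\widetilde D:x\mapsto\Pi Dx$. Its resolvent is
\[
(\widetilde D+s)^{-1}x=(D+s)^{-1}x-\frac{\langle r,x\rangle}{\sum_ir_i}\,r .
\]
Indeed, the right-hand side has zero sum, and $D+s$ maps it to $x$ plus a
constant vector. The formula
$\ln\widetilde D=\int_0^\infty[(1+s)^{-1}-(\widetilde D+s)^{-1}]\,ds$ now gives
\[
(\ln\widetilde D)x=(\ln D)x+\int_0^\infty\frac{\langle r,x\rangle}{\sum_ir_i}\,r\,ds
=(\ln D)x+wx=\G x+\tau x .
\]
The second equality holds because the terms of \eqref{rates} which do not
depend on $j,k$ annihilate $x$. This proves \eqref{target}.
\end{proof}

\section{Convexity up to a universal factor}\label{sec:main}

We can now state the main result. Let
\[
\gamma_n=\sup_{0<\delta<1}\tfrac12\,\delta^2\,\ee^{-\tau_n(\delta)} .
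\]

\begin{theorem}\label{th:main}
For every $n\ge2$ and every real-linear $L:\mathrm{End}(\V)\to\C$,
\begin{equation}\label{main}
\gamma_n\conv W(L)\subset\gamma_nK(L)\subset W(L).
\end{equation}
The constants satisfy $\gamma_n>1/1200$ for all $n$, and
$\liminf_{n\to\infty}\gamma_n\ge1/(8\ee)>1/22$.

In particular, let $W$ be an entangled numerical range with $N_1\le N_2=n$, a
$C$--numerical range of matrices of order $n$, or any planar linear image of a
joint orbit of $U(n)$. Let $z_0$ be its Haar mean. Then
$z_0+c\,(\conv W-z_0)\subset W$ for all $0\le c\le\gamma_n$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ and write $\tau=\tau_n(\delta)$. By
Proposition~\ref{star} there is a unitary $R$ with $L(\Phi_R)=0$.

Let $Z$ be any matrix with $\|Z\|\le\delta$. For every real $\theta$, the
singular values of $R+\ee^{\ii\theta}Z$ lie in $[1-\delta,1+\delta]$. By
Proposition~\ref{near}, $W(L)$ contains the curve
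\[
\ee^{-\tau}L(\Phi_{R+\ee^{\ii\theta}Z})
=\ee^{-\tau}\bigl[L(\Phi_R)+L(\Phi_Z)\bigr]+z_1\cos\theta+z_2\sin\theta ,
\]
where $z_1,z_2$ do not depend on $\theta$. Corollary~\ref{ellipse} gives
\begin{equation}\label{ball}
\ee^{-\tau}L(\Phi_Z)\in W(L)\qquad\text{whenever }\|Z\|\le\delta .
\end{equation}

Next let $\|T_1\|,\|T_2\|\le1$ and $0\le\lambda\le1$. The matrices
\[
Z_\theta=\frac\delta{\sqrt2}\bigl(\sqrt\lambda\,T_1+\ee^{\ii\theta}\sqrt{1-\lambda}\,T_2\bigr)
\]
have norm at most $\delta$. Applying \eqref{ball} to them, and then
Corollary~\ref{ellipse} once more, we obtain
\[
\tfrac12\delta^2\ee^{-\tau}\bigl[\lambda L(\Phi_{T_1})+(1-\lambda)L(\Phi_{T_2})\bigr]\in W(L).
\]
Every boundary point of the compact convex set $K(L)\subset\C$ lies on a
supporting line, so it is a convex combination of two points $L(\Phi_{T_1})$
and $L(\Phi_{T_2})$. Every point of $K(L)$ is a boundary point multiplied by a
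number in $[0,1]$. Hence $\frac12\delta^2\ee^{-\tau}K(L)\subset W(L)$ by
Proposition~\ref{star}. As $W(L)$ is closed, \eqref{main} follows.

For $\delta=1/9$ we have
\[
\alpha_\delta=\tfrac9{16}+2\ln\tfrac98<0.8,\qquad
\beta_\delta=\tfrac9{25}+2\ln\tfrac{10}9<0.6 .
\]
Since $\kappa_n\ge2$, this gives
$\tau_n(\delta)\le\alpha_\delta+2\beta_\delta<2$, and therefore
$\gamma_n>1/(162\,\ee^2)>1/1200$. For fixed $\delta$ we have
$\tau_n(\delta)\to\beta_\delta$ as $n\to\infty$, and
$\beta_\delta\to1+\ln4$ as $\delta\to1$. This proves the asymptotic bound. The
last assertion follows from the identifications of Sec.~\ref{sec:orbits} and
Proposition~\ref{star}.
\end{proof}

\subsection{An upper bound for the factor}

Let $c_n$ be the largest $c\in[0,1]$ such that
$z_A+c\,(\conv W_E(A)-z_A)\subset W_E(A)$ for all operators $A$ on
$\C^n\otimes\C^n$. We have $c_2=1$ and $c_n\ge\gamma_n$. The loss of a constant
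factor does not disappear in high dimensions.

\begin{proposition}\label{upper}
$\limsup_{n\to\infty}c_n\le1/2$.
\end{proposition}

\begin{proof}
Fix $m\ge3$ and put $\omega=\ee^{2\pi\ii/m}$. For $n\ge m$ choose disjoint sets
$J_0,\dots,J_{m-1}\subset\{1,\dots,n\}$, each of size $k=\lfloor n/m\rfloor$.
For $0\le j,l<m$ define
\[
x_j=\frac1k\sum_{i\in J_j}U_{ii},\qquad
y_l=\frac1m\sum_{j=0}^{m-1}\omega^{-jl}x_j .
\]
Then $|x_j|\le1$, $x_j=\sum_l\omega^{jl}y_l$ and $\sum_l|y_l|^2\le1$. The
function
\[
f(U)=(1+\ii)|y_0|^2+(1-\ii)|y_1|^2-m^2\sum_{l\ge2}|y_l|^2
\]
is sesquilinear in $U$, so it equals $\bra{\psi_U}A\ket{\psi_U}$ for some $A$.
Each $|y_l|^2$ has Haar mean $1/(mkn)$. Thus $z_A$ is real and tends to $0$ as
$n\to\infty$.

We have $f(I)=1+\ii$, while $f(V)=1-\ii$ for a diagonal unitary $V$ equal to
$\omega^j$ on $J_j$. Hence $f$ attains the value $u=z_A+c_n(1-z_A)$, which is
positive for large $n$. At a point where $f=u$ we have $|y_0|=|y_1|$ and
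$\sum_{l\ge2}|y_l|^2\le m^{-2}$, so that $\sum_{l\ge2}|y_l|\le m^{-1/2}$.
Choose $j$ such that the arguments of $y_0$ and $\omega^jy_1$ differ by at most
$\pi/m$. Then $|x_j|\le1$ gives $2|y_0|\cos\frac{\pi}{2m}\le1+m^{-1/2}$, whence
\[
u\le2|y_0|^2\le\frac{(1+m^{-1/2})^2}{2\cos^2\frac\pi{2m}} .
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Optimization under a constraint}

Convexity of the standard numerical range allows one to remove a quadratic
constraint with a Lagrange multiplier. For maximally entangled states the same
can be done at a bounded cost.

\begin{corollary}
Let $A_1,A_2$ be traceless Hermitian operators on $\C^{N_1}\otimes\C^n$, and
suppose that $\bra{\psi_U}A_2\ket{\psi_U}$ is not identically zero. If
$\bra{\psi_U}A_1\ket{\psi_U}\le1$ whenever $\bra{\psi_U}A_2\ket{\psi_U}=0$,
then there is a real $\mu$ such that
$\bra{\psi_U}(A_1-\mu A_2)\ket{\psi_U}\le1200$ for all $U\in U(n)$.
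\end{corollary}

\begin{proof}
The function $\varphi(y)=\max\{x:x+\ii y\in\conv W_E(A_1+\ii A_2)\}$ is
concave, and $\varphi(0)\le1200$ by Theorem~\ref{th:main}. The expectation
value of $A_2$ has mean zero, so it takes both signs. Therefore $0$ is an
interior point of the domain of $\varphi$, and
$\varphi(y)\le\varphi(0)+\mu y$ for some $\mu$.
\end{proof}

\subsection{States with maximally mixed marginals}

Let $N_1=N_2=n$. Denote by $W_M(A)$ the set of values $\Tr A\rho$ over all
density matrices $\rho$ whose two partial traces equal $I/n$. This convex set
can be computed by semidefinite programming.

\begin{corollary}
For every operator $A$ on $\C^n\otimes\C^n$,
\[
z_A+\frac{W_M(A)-z_A}{2400\,\ln(2\ee n)}\subset W_E(A)\subset W_M(A).
\]
The order $\ln n$ of the denominator cannot be improved.
\end{corollary}

\begin{proof}
The second inclusion is clear. For the first we use Gaussian rounding, which is
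standard for optimization under orthogonality constraints \cite{Nemirovski}.
Extend \eqref{psi} to arbitrary matrices and write
$\rho=\sum_l\ket{\psi_{T_l}}\bra{\psi_{T_l}}$. The condition on the marginals
means that $\sum_lT_lT_l^\dagger=\sum_lT_l^\dagger T_l=I$. As in \eqref{LA}, it
follows that $\Tr A\rho-z_A=\sum_lL_A(\Phi_{T_l})$.

Let $G=\sum_l\eta_lT_l$, where the $\eta_l$ are independent standard real
Gaussian variables. The bound for matrix Gaussian series
\cite[Theorem 1.5]{Tropp} reads $\Pr\{\|G\|\ge t\}\le2n\,\ee^{-t^2/2}$, and
integration gives $\E[\|G\|^2]\le2\ln(2\ee n)$. Therefore
\[
\Tr A\rho-z_A=\E\bigl[\|G\|^2L_A(\Phi_{G/\|G\|})\bigr]\in2\ln(2\ee n)\,K(L_A),
\]
and Theorem~\ref{th:main} applies.

For optimality we use a theorem of Alon, Makarychev, Makarychev and Naor
\cite{AMMN}. It provides an absolute constant $c>0$ and, for each $n$, a
nonzero real symmetric matrix $(a_{jk})$ with zero diagonal and real unit
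vectors $x_1,\dots,x_n$ such that
\[
\sum_{j,k}a_{jk}\langle x_j,x_k\rangle\ge c\,\Omega\ln n,\qquad
\Omega=\max_{s\in\{\pm1\}^n}\sum_{j,k}a_{jk}s_js_k>0 .
\]
Define $A$ by
$\bra{\psi_T}A\ket{\psi_T}=\sum_{j,k}a_{jk}T_{jj}\overline{T_{kk}}$, so that
$z_A=0$. The form $\sum a_{jk}s_js_k$ is affine in each variable, so it is at
most $\Omega$ on $[-1,1]^n$. Separating the real and imaginary parts of
$U_{jj}$ gives $\max W_E(A)\le2\Omega$. On the other hand, the matrices
$T_l=\diag((x_1)_l,\dots,(x_n)_l)$ show that
$\max W_M(A)\ge c\,\Omega\ln n$.
\end{proof}

\section{Concluding remarks}

We have shown that the convexity of the two--qubit entangled range, which
follows from \cite{real}, persists in all dimensions up to a universal scaling
factor. We have not determined the optimal factor. Theorem~\ref{th:main} and
Proposition~\ref{upper} give
\[
\inf_nc_n>\frac1{1200},\qquad
\frac1{8\ee}\le\liminf_{n\to\infty}c_n\le\limsup_{n\to\infty}c_n\le\frac12 .
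\]
It would be interesting to know whether $c_n\ge1/2$ for all $n$.

Our results concern planar projections, that is, two Hermitian observables.
Some restriction of this kind is necessary. The four functions $|U_{11}|^2$,
$|U_{21}|^2$, $\operatorname{Re}U_{11}\overline{U_{21}}$ and
$\operatorname{Im}U_{11}\overline{U_{21}}$ have the joint mean
$(1/n,1/n,0,0)$, which is never attained. We do not know whether an analogue of
\eqref{goal} holds for three observables when $n$ is large.

\appendix
\section{Proof of Proposition~\ref{star}}\label{sec:proofs}

The statement is a case of the theorem of Luan and Tam \cite{LT}. The use of
Laplace eigenfunctions and of the vanishing first cohomology in such problems
goes back to Gichev \cite{Gichev}.

Consider $f(U)=u+\ii v=L(\Phi_U)$ on $SU(n)$ with a bi-invariant metric. Its
range is $W(L)$. The functions $u,v$ are matrix coefficients of the adjoint
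representation. Thus they are real-analytic eigenfunctions of the Laplacian,
with a common eigenvalue and zero mean. The one-form $J=u\,dv-v\,du$ therefore
has divergence $u\Delta v-v\Delta u=0$.

Suppose that $z_*=t_*f(U_*)\notin W(L)$ for some $U_*$ and $t_*\in[0,1]$.
Choose a smooth function $\chi\ge0$ on $\C$ which vanishes on $W(L)$ and is
positive at $z_*$. With $z=x+\ii y$, put $k(z)=\int_0^1\chi(tz)\,t\,dt$. Then
\[
d\bigl[k\,(x\,dy-y\,dx)\bigr]=\chi\,dx\wedge dy .
\]
Pulling this identity back by $f$, we see that the form $k(f)J$ is closed.
Since $SU(n)$ is simply connected, $k(f)J=dg$ for some smooth function $g$.
Integration by parts gives
\[
\int_{SU(n)}k(f)\,|J|^2=\int_{SU(n)}\langle J,dg\rangle=0 .
\]
As $k\ge0$ and $k(f(U_*))>0$, the form $J$ vanishes near $U_*$, and by
analyticity it vanishes everywhere. Then either $u\equiv0$, or $v/u$ is
constant on some open set. In both cases $u$ and $v$ are linearly dependent.
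Hence $W(L)$ is a segment containing the mean value $0$, and so it contains
$z_*$. This contradiction completes the proof. \qed

\end{document}
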